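# Sharp degree thresholds for the discrete Bramble–Hilbert lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the degrees $m$ for which the local error of Lagrange interpolation, with equispaced nodes on shape-regular simplicial meshes in $\mathbb R^d$, $d\ge2$, is controlled by the jumps of the derivatives of the interpolant, up to a remainder that vanishes on polynomials of degree $m+1$. A fixed number of complete element layers suffices on all such meshes if and only if $m\ge d$, and one layer is then enough for $d=2,3$. For the star of an interior vertex the exact condition is $m\ge d(d+1)/2$. For the sides of a single interior element it is $d=2$ and $m\ge2$. In these ranges the estimates are two-sided, hold in every $L^p$, and require only $m+1$ derivatives. This corrects a planar lemma of Morin, Nochetto, Pauletti and Verani and extends it to all dimensions.

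**Mathematics Subject Classification.** 65N15, 65N30, 41A05, 41A63.

**Keywords and phrases.** Lagrange interpolation, jump indicators, element patches, unisolvence.

## 1. Interpolation errors as jumps

Let $\mathcal T$ be a conforming mesh of closed simplices of a Lipschitz polyhedron $\Omega\subset\mathbb R^d$, $d\ge2$, and let $\sigma$ bound the ratio of the diameter $h_T$ to the inradius of its elements. Let $\Pi$ be the elementwise Lagrange interpolant of degree $m\ge1$. The nodes of an element are the averages of $m$ of its vertices, with repetitions allowed. We write $\mathbb P_k$ for the polynomials of degree at most $k$.

The weights of the dual weighted residual method [1] are local norms of $v-\Pi v$, and one would like to read their size off $\Pi v$. For $d=2$ and all $m\ge1$, Morin, Nochetto, Pauletti and Verani [11, Lemma 3.2] state the *discrete Bramble–Hilbert lemma*
$$
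\|v-\Pi v\|_{L^2(\mathcal N(T))}+h_T^{1/2}\|v-\Pi v\|_{L^2(\partial T)}
\le C_1\sum_{j=0}^m h_T^{j+1/2}\|[\![D^j\Pi v]\!]\|_{L^2(\partial T)}+C_2h_T^{m+2}|v|_{H^{m+2}(\mathcal N(T))},\tag{1.1}
$$
where $\mathcal N(T)$ is a neighborhood of $T$ in the mesh and $[\![\cdot]\!]$ is the jump across a side. Their argument needs a polynomial in $\mathbb P_{m+1}$ to be zero if it vanishes at the nodes of $T$ and its three neighbors, and infers this from the number of nodes. Counting does not decide this question. We show that (1.1) is false for $m=1$ and true for $m\ge2$, and we find the admissible degrees in every dimension.

**Setting.** A *patch* is a set of elements connected through sides, that is, through $(d-1)$-dimensional faces. We use the same symbol for the interior of its union. Let $\omega_0\subset\omega$ be patches with at most $n$ elements, and let $h$ be the largest element diameter in $\omega$. Let $\mathcal F$ be any set of interelement sides of $\omega_0$ through which $\omega_0$ is connected. For $1\le p\le\infty$ with $(m+1)p>d$, and $v\in W^{m+1,p}(\omega)$, define
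$$
J_j(v):=h^{j+1/p}\|[\![D^j\Pi v]\!]\|_{L^p(\mathcal F)},\qquad J(v):=\sum_{j=1}^mJ_j(v),\qquad
R(v):=h^{m+1}\min_{q\in\mathbb P_{m+1}}|v-q|_{W^{m+1,p}(\omega)}.
$$
Constants hidden in $\lesssim$ and $\simeq$ depend only on $d,m,p,\sigma,n$. The layers around $T$ are $\mathcal N^0(T):=\{T\}$ and $\mathcal N^{j+1}(T)$, the set of elements that meet an element of $\mathcal N^j(T)$.

**Main estimate.** Put $L_2=L_3=1$ and $L_d=\lfloor 2^d/(d+1)\rfloor$ for $d\ge4$. Consider three situations:

- **(a)** $d=2$, $m\ge2$, and $\omega_0$ consists of a triangle $T$ and three side neighbors;
- **(b)** $m\ge d$ and $\omega_0=\mathcal N^{L_d}(T)$, where no element of $\mathcal N^{L_d-1}(T)$ meets $\partial\Omega$;
- **(c)** $m\ge d(d+1)/2$, and $\omega_0$ is the star of an interior vertex.

In each of them, Theorem 4.2 gives
$$
\|v-\Pi v\|_{L^p(\omega)}+R(v)\;\simeq\;h^{m+1}|v|_{W^{m+1,p}(\omega)}\;\simeq\;J(v)+R(v)\tag{1.2}
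$$
for all $1\le p\le\infty$. If $v$ has one more derivative, then $R(v)\lesssim h^{m+2}|v|_{W^{m+2,p}(\omega)}$. Only $\omega_0$ is restricted by (a)–(c), so $\omega$ may contain boundary elements.

**Sharpness.** None of the three bounds on $m$ can be lowered (Theorem 5.1). For $m<d$ no number of layers suffices, even on bisection meshes. For $d\ge3$ the jumps on $\partial T$ alone are insufficient for every $m$, even on uniform meshes.

**Low degrees.** The upper bound in terms of jumps holds for all $m$ and $d$ if the vertices of $\omega_0$ lie on no quadric. The jumps of order $m$ then suffice, and the constant is governed by a stability constant $\kappa$ for quadratic polynomials (Theorem 4.4). For $m=1$ this condition is also necessary.

**Method.** The key fact is Theorem 2.2: a polynomial in $\mathbb P_{m+1}$ that vanishes at the nodes of a patch vanishes at *all* averages of $m$ vertices, whether or not they belong to a common element. The question therefore depends only on the vertex set $X$. It is decided, for all $m$ at once, by a single number $s(X)$, which we bound through the convex geometry of $X$.

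**Prior work.** Weights built from jumps were proposed for $m=1$ in [1]. The estimate (1.1), and the idea of reducing it to polynomials by compactness, come from [11]. The same unisolvence question arises in polynomial preserving recovery. Naga and Zhang [12] gave geometric conditions for linear elements in the plane, where the obstruction is a conic through the vertices. For general degree, the survey [7] defines the patch by adding layers until the fit is unique. We know of no earlier determination of the degree thresholds.

Some of our algebraic ideas have precedents. Representing point evaluations by exponential series is the device of de Boor and Ron [2]. For lattice configurations, the ideal of Section 2 describes the lines through a general point of a toric variety. Such ideals are used in [9], the role of two parallel hyperplanes appears in [8], and the dimension count in Proposition 3.1 is akin to [10]. Sums of $d$ copies of a finite set are central to zero estimates such as [13]. We do not use the results of these papers.

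**Outline.** Section 2 reduces the problem to the vertices, and Section 3 bounds $s(X)$. Section 4 derives the interpolation estimates. Section 5 contains the counterexamples, and Section 6 records what remains open.

## 2. Reduction to the vertices

### 2.1. The critical degree

A *configuration* is a finite set $X\subset\mathbb R^d$ not contained in a hyperplane. In Sections 2 and 3 we allow $d=1$. A *dependence* of $X$ is a vector $\mu\in\mathbb R^X$ with $\sum_a\mu_a=0$ and $\sum_a\mu_aa=0$. A function is *affine on $X$*, meaning that it agrees there with an affine function, exactly when every dependence annihilates it.

Let $I=I(X)\subset\mathbb R[x_1,\dots,x_d]$ be the ideal generated by the forms
$$
\sum_{a\in X}\mu_a\,(a\cdot x)^j,\qquad j\ge2,\quad\mu\text{ a dependence of }X.\tag{2.1}
$$
Let $A(X)=\bigoplus_jA_j$ be the graded algebra $\mathbb R[x]/I$. The *critical degree* of $X$ is
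$$
s(X):=\sup\{j:A_j\ne0\}\in\{1,2,\dots,\infty\}.
$$
Since $A_1$ generates the algebra, $A_{m+1}=0$ if and only if $m\ge s(X)$. Translating $X$ leaves $I$ unchanged, by the binomial theorem, and an invertible linear map amounts to a change of the variables $x$. Hence $s(X)$ is an affine invariant.

Call $X$ *normalized* if it contains $0,e_1,\dots,e_d$. For $y\in\mathbb C^d$ introduce the forms
$$
\tau_j(y):=\sum_{i=1}^dy_ix_i^j,\qquad \varphi_j(y):=\sum_{|\alpha|=j}\binom y\alpha x^\alpha,
$$
and the formal power series
$$
(1+x)^y:=\prod_{i=1}^d(1+x_i)^{y_i}=\sum_{j\ge0}\varphi_j(y)=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\tau_j(y)\Big).
$$
Congruences of series modulo a graded ideal are understood degree by degree, and ideals are complexified when needed.

**Lemma 2.1** (two sets of generators)**.** *For $b\in\mathbb C^d$, and modulo any graded ideal,*
$$
\tau_j(b)\equiv(b\cdot x)^j\ \text{ for all }j\ge2\quad\Longleftrightarrow\quad(1+x)^b\equiv1+b\cdot x.\tag{2.2}
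$$
*If $X$ is normalized, then $I$ is generated by the forms $\tau_j(b)-(b\cdot x)^j$ with $b\in X$, $j\ge2$, and also by the forms $\varphi_j(b)$ with $b\in X$, $j\ge2$.*

*Proof.* The left side of (2.2) says that the logarithms of the two series on the right are congruent. For normalized $X$, the dependences are spanned by
$$
\delta_b-\sum_ib_i\delta_{e_i}-\Big(1-\sum_ib_i\Big)\delta_0,\qquad b\in X.
$$
This gives the first set of generators, and (2.2) gives the second. □

### 2.2. Polynomials that vanish at the nodes

A *chain* is a finite family of nondegenerate $d$-simplices in which any two members are joined by a sequence of members, consecutive ones having at least $d$ vertices in common. Overlaps are allowed, so the notion also covers limits of patches.

**Theorem 2.2** (reduction to the vertices)**.** *Let $X$ be the vertex set of a chain. The polynomials in $\mathbb P_{m+1}$ that vanish at the degree $m$ nodes of all its simplices form a space isomorphic to the dual of $A_{m+1}$. Each of them vanishes at every average of $m$ points of $X$. In particular, the space is zero if and only if $m\ge s(X)$.*

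*Proof.* For a set $V$, let $V[m]$ be the set of sums of $m$ of its elements, with repetitions allowed. After a dilation, we must describe the $w\in\mathbb P_{m+1}$ that vanish on $V[m]$ for the vertex set $V$ of every simplex of the chain. Under an affine change $a\mapsto Ma+c$ of the vertices, we replace $w(y)$ by $w(M^{-1}(y-mc))$.

*Step 1: one simplex.* Let $\Delta_iw=w(\cdot+e_i)-w$. For $f\in\mathbb R[[x]]$ put $\langle f,w\rangle:=(f(\Delta)w)(0)$. Newton's formula reads
$$
w(y)=\langle(1+x)^y,w\rangle,\tag{2.3}
$$
and the pairing identifies $\mathbb P_{m+1}$ with the dual of the series truncated after degree $m+1$. The series $(1+x)^\alpha$ with $\alpha\in\mathbb N_0^d$, $|\alpha|\le m$, span the polynomials of degree at most $m$. Hence $w$ vanishes on $\{0,e_1,\dots,e_d\}[m]$ if and only if
$$
\langle f,w\rangle=\Lambda(f_{m+1})\qquad\text{for all }f,\tag{2.4}
$$
where $f_{m+1}$ is the homogeneous part of degree $m+1$ and $\Lambda$ is a linear functional on such forms. The correspondence between $w$ and $\Lambda$ is bijective.

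*Step 2: two simplices.* Take two adjacent simplices with vertices $0,e_1,\dots,e_d$ and $0,e_1,\dots,e_{d-1},b$, where $b_d\ne0$. Put
$$
x'=(x_1,\dots,x_{d-1}),\qquad g_j=\varphi_j(b)/b_d,\qquad g=\sum_{j\ge2}g_j.
$$
The first simplex gives (2.4). By (2.3), the second shows that $w$ annihilates every polynomial of degree at most $m$ in $x'$ and $(1+x)^b=1+b\cdot x+b_dg$. Thus
$$
\langle f(x',x_d+g),w\rangle=0\qquad\text{whenever }\deg f\le m.\tag{2.5}
$$

Let $\mathfrak a$ be the ideal of all series $u$ such that $\langle uf,w\rangle=0$ for every series $f$. It contains all series of order at least $m+2$. We prove by induction that $g_j\in\mathfrak a$ for $2\le j\le m+1$.

Assume $g_i\in\mathfrak a$ for $2\le i<j$, and let $f$ be a form of degree $m+2-j\le m$. Modulo $\mathfrak a$ we may replace $g$ by $g_j+g_{j+1}+\cdots$. Taylor's formula then gives
$$
f(x',x_d+g)-f(x)-g_j\,\partial_df(x)\in\mathfrak a.
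$$
Indeed, the other terms linear in $g$ have order at least $m+2$, and the nonlinear terms have order at least $m+j\ge m+2$. By (2.4) and (2.5), $\langle g_j\partial_df,w\rangle=0$. Every form of degree $m+1-j$ occurs as $\partial_df$. Products of $g_j$ with forms of any other degree are annihilated because of (2.4). Hence $g_j\in\mathfrak a$, which completes the induction.

It follows that $g\in\mathfrak a$. Applying $w$ to $b_d\,g\,(1+x)^y$, we obtain
$$
w(y+b)=\sum_ib_i\,w(y+e_i)+\Big(1-\sum_ib_i\Big)w(y)\qquad\text{for all }y.\tag{2.6}
$$
In invariant terms, for every $y$ the function $a\mapsto w(y+a)$ has the same affine interpolant on the two simplices.

*Step 3: the whole chain.* Normalize $X$ so that $0,e_1,\dots,e_d$ are the vertices of one simplex, and let $\Lambda$ be as in (2.4). By Step 2 and connectedness, $a\mapsto w(y+a)$ is affine on $X$ for every $y$. So (2.6) holds for all $b\in X$. Taking linear combinations over $y\in\mathbb N_0^d$ gives
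$$
\big\langle\big((1+x)^b-1-b\cdot x\big)f,\,w\big\rangle=0\qquad\text{for every polynomial }f.
$$
For a form $f$ of degree $m+1-j$ with $j\ge2$, this says $\Lambda(\varphi_j(b)f)=0$. By Lemma 2.1, $\Lambda$ vanishes on $I_{m+1}$.

*Step 4: the converse.* Let $\Lambda$ vanish on $I_{m+1}$, and define $w$ by (2.4). If $y=b^1+\dots+b^m$ with $b^k\in X$, then
$$
(1+x)^y\equiv\prod_{k=1}^m(1+b^k\cdot x)\pmod I.
$$
The right side has degree at most $m$. Hence $\varphi_{m+1}(y)\in I$ and $w(y)=0$. Thus $w$ vanishes on all of $X[m]$. □

## 3. Bounds for the critical degree

We use three classical facts over $\mathbb C$.

- **(M)** If $d$ forms in $d$ variables, of positive degrees $n_i$, have only the trivial common zero, then their ideal contains every form of degree greater than $\sum_i(n_i-1)$. This is Macaulay's theorem; see [4].
- **(B)** The common zero set of $k$ quadratic forms in projective $k$-space has at most $2^k$ irreducible components. If it consists of $2^k$ points, the intersection is transversal. This is Bézout's theorem [6, Chapters 8 and 12].
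- **(N)** In the latter case, the $k$ forms generate the homogeneous ideal of the points. This is the theorem of Noether and Lasker; see [4, 5].

We also use generic choices. Let a finite-dimensional space of polynomials have common zero set $Z$. Given finitely many irreducible varieties not contained in $Z$, a generic member of the space vanishes identically on none of them, and so lowers their dimensions. In particular, if $Z\subset\mathbb C^k$ is finite, then $k$ generic members have finitely many common zeros.

Throughout, $U\subset\mathbb C^X$ is the $(d+1)$-dimensional space of complex functions that are affine on $X$. For $x\in\mathbb C^d$ put $\ell_x(a)=a\cdot x$. The common zero set of $I_j$ is that of the generators (2.1) of degree at most $j$, namely
$$
Z_j=\{x\in\mathbb C^d:\ \ell_x^i\in U\text{ for all }i\le j\}.
$$

### 3.1. Two parallel hyperplanes

**Proposition 3.1** (general bound)**.** *If $X$ lies in the union of two parallel hyperplanes, then $s(X)=\infty$. Otherwise $s(X)\le d(d+1)/2$.*

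*Proof.* In the first case some $\ell_x$ with $x\ne0$ takes only two values on $X$, so all its powers belong to $U$. Then $x$ is a zero of $I$, and $A_j\ne0$ for all $j$.

In the second case fix $2\le j\le d+1$ and $x\in Z_j\setminus\{0\}$. Write $\ell=\ell_x$ and
$$
U_i:=\{u\in U:\ \ell u,\dots,\ell^iu\in U\},\qquad U_0=U.
$$
Then $1\in U_i$ for $i\le j$. Suppose $U_i=U_{i+1}$ for some $i\le j-2$. Then $U_i$ is invariant under multiplication by $\ell$, so it contains every polynomial in $\ell$. In particular, the indicator function of a level set of $\ell$ is affine on $X$. It is nonconstant and takes the values $0$ and $1$, which puts $X$ in two parallel hyperplanes. This contradiction shows that $\dim U_{j-1}\le d+2-j$.

The Jacobian at $x$ of the generators of degree at most $j$ has kernel $\{\xi:\ell_\xi\in U_{j-1}\}$. Its dimension is $\dim U_{j-1}-1\le d+1-j$. By the implicit function theorem,
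$$
\dim Z_j\le d+1-j.
$$

We can now choose $f_j\in I_j\otimes\mathbb C$ successively for $j=2,\dots,d+1$, so that the zero set of $f_2,\dots,f_j$ has pure dimension $d+1-j$. Indeed, the components of the preceding zero set have dimension $d+2-j$, so none lies in $Z_j$. The final zero set is a cone of dimension zero. By (M),
$$
s(X)\le\sum_{j=2}^{d+1}(j-1)=\frac{d(d+1)}2.\qquad\square
$$

### 3.2. Projections

Let $Y(X)\subset\mathbb C^d$ be the common zero set of all polynomials in $\mathbb P_2$ that vanish on $X$. If $Y(X)$ is finite, a generic choice and (B) give $\#X\le\#Y(X)\le2^d$.

**Proposition 3.2** (projection criterion)**.** *If $s(X)>d$, there is a linear surjection $\pi:\mathbb R^d\to\mathbb R^k$, $1\le k\le d$, such that $s(\pi X)>k$ and $Y(\pi X)$ is finite. Consequently, $s(X)\le d$ whenever $\#\pi X>2^k$ for all $1\le k\le d$ and all linear surjections $\pi:\mathbb R^d\to\mathbb R^k$.*

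*Proof.* We argue by induction on $d$, and normalize $X$. If $Y=Y(X)$ is finite, take $\pi$ to be the identity. Suppose that $Y$ is infinite. Congruences below are modulo $I$.

*Step 1: the relations extend to $Y$.* For $j\ge1$, the map
$$
b\mapsto\tau_{j+1}(b)-(b\cdot x)\,\tau_j(b)\in A_{j+1}
$$
is a polynomial of degree at most two in $b$. It vanishes on $X$, hence on $Y$. By induction on $j$ and (2.2),
$$
\tau_j(b)\equiv(b\cdot x)^j,\qquad(1+x)^b\equiv1+b\cdot x\qquad\text{for all }b\in Y.\tag{3.1}
$$

*Step 2: tangent directions are nilpotent.* Consider the complex span of all tangent vectors $\gamma'(t)$ of holomorphic maps $\gamma$ from a disc into $Y$. It is nonzero, since $Y$ is an infinite algebraic set, and it is invariant under conjugation. So it is the complexification $G_{\mathbb C}$ of a subspace $G\subset\mathbb R^d$ of dimension $r\ge1$.

Choose $\gamma_1,\dots,\gamma_r$ such that the $\gamma_i'(0)$ form a basis of $G_{\mathbb C}$, and put $y_0=\sum_i\gamma_i(0)$. The sums $y=\sum_i\gamma_i(t_i)$ lie in $y_0+G_{\mathbb C}$. By the inverse function theorem, they fill a neighborhood of $y_0$ in that space.

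For such $y$, (3.1) shows that $(1+x)^y$ is congruent to a product of $r$ factors of degree at most one. Thus $\varphi_{r+1}(y)\equiv0$. This is a polynomial identity in $y$, so it holds on all of $y_0+G_{\mathbb C}$. For $\xi\in G$, the coefficient of $t^{r+1}$ in $\varphi_{r+1}(y_0+t\xi)$ is $(\xi\cdot x)^{r+1}/(r+1)!$. Identifying $\xi$ with $\xi\cdot x\in A_1$ and polarizing, we obtain
$$
G^{r+1}=0\quad\text{in }A(X).\tag{3.2}
$$
Since $s(X)>d$, it follows that $r<d$. For $d=1$ this is impossible, which starts the induction.

*Step 3: projection along $G$.* Let $k=d-r$, and let $\pi:\mathbb R^d\to\mathbb R^k$ have kernel $G$. It induces a surjection of polynomial rings, sending the linear form with coefficients $a$ to the one with coefficients $\pi a$. The kernel is the ideal $\mathfrak g$ generated by the forms $\xi\cdot x$, $\xi\in G$. Differentiating the first relation in (3.1) along the maps $\gamma$ gives
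$$
\tau_j(\xi)\in I+\mathfrak g\qquad\text{for all }\xi\in G.
$$
Lift a dependence of $\pi X$ to a vector $\mu\in\mathbb R^X$ by choosing one preimage of each point. Then $\xi:=\sum_a\mu_aa\in G$, and
$$
\sum_a\mu_a(a\cdot x)^j\equiv\sum_a\mu_a\tau_j(a)=\tau_j(\xi)\in I+\mathfrak g.
$$
Hence $\mathbb R[x]/(I+\mathfrak g)$ is a quotient of $A(\pi X)$.

If $s(\pi X)\le k$, this gives $A_{k+1}=GA_k$. Iterating and using (3.2), we get $A_{d+1}=G^{r+1}A_k=0$, contrary to $s(X)>d$. Therefore $s(\pi X)>k$, and the induction hypothesis applies to $\pi X$. □

**Corollary 3.3** (the plane)**.** *Let $X\subset\mathbb R^2$ be a configuration not contained in two parallel lines. Then $s(X)=3$ if $\#X=4$. If $\#X\ge5$, then $s(X)=2$ when $X$ lies on a conic, and $s(X)=1$ otherwise.*

*Proof.* Four points have a one-dimensional space of dependences, so $\dim I_3\le3$ and $A_3\ne0$. Proposition 3.1 gives $s(X)=3$. For five or more points, Proposition 3.2 gives $s(X)\le2$. Finally, the dual of $A_2$ is the space of quadratic forms that are affine on $X$, which is nonzero exactly when $X$ lies on a conic. □

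### 3.3. Dimension three

One layer around a tetrahedron may have only $8=2^3$ vertices. This borderline case of Proposition 3.2 needs a separate argument.

**Proposition 3.4** (four interior points)**.** *If four affinely independent points of a configuration $X\subset\mathbb R^3$ lie in the interior of its convex hull, then $s(X)\le3$.*

*Proof.* Suppose $s(X)>3$. A projection of $X$ of rank $k$ has at least $k+1$ interior points and $k+1$ extreme points. Since $2(k+1)>2^k$ for $k=1,2$, Proposition 3.2 forces $k=3$. Thus $\#X=8$ and $Y(X)=X$.

Three generic quadrics through $X$ have these eight points as isolated common zeros. By (B) and (N), they span all quadrics through $X$. Hence the space $Q$ of real quadratic forms that are affine on $X$ has dimension at most three.

Put an interior point of $X$ at the origin, and write $0=\sum_a\theta_aa$ with all $\theta_a>0$ and $\sum_a\theta_a=1$. After a linear change, $\sum_a\theta_a\,a\otimes a$ is the identity matrix. The dependence $\theta-\delta_0$ then shows that $|x|^2\in I$ and that every member of $Q$ is harmonic.

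If $Z_2=\{0\}$, three generic members of $I_2$ and (M) would give $s(X)\le3$. So there is a nonzero complex linear form $\ell(y)=\zeta\cdot y$ with $\ell^2\in Q\otimes\mathbb C$. Harmonicity gives $\zeta\cdot\zeta=0$. After a rotation and a rescaling of $\ell$, we have $\ell=y_1+iy_2$. Thus $Q$ contains $y_1^2-y_2^2$ and $y_1y_2$, and
$$
\dim\partial_3Q\le1.
$$

Since $A_4\ne0$, there is a real quartic form $H\ne0$ with $f(\partial)H=0$ for all $f\in I_4$, and therefore for all $f\in I$. In particular, $H$ is harmonic. If a form $u$ of degree $j\ge2$ is a derivative of $H$, then every dependence $\mu$ satisfies
$$
j!\sum_a\mu_au(a)=\sum_a\mu_a(a\cdot\nabla)^ju=0.
$$
So all derivatives of $H$ are affine on $X$, and its second derivatives lie in $Q$.

For each $j$, all first derivatives of the quadratic form $\partial_3\partial_jH$ lie in $\partial_3Q$. This real form has rank at most one and trace zero, so it vanishes. Hence $\partial_3H=0$, and $H=c\ell^4+\bar c\,\bar\ell^4$ with $c\ne0$. Differentiation shows that $\ell^2,\ell^3,\bar\ell^2\in U$.

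The function $\ell$ is a projection of rank two, so it takes at least six values on $X$. Therefore $1,\ell,\ell^2,\ell^3$ form a basis of $U$. As $U$ separates points, $\ell$ takes eight values. On $X$ write $\bar\ell=P(\ell)$ and $\bar\ell^2=\widetilde P(\ell)$, with $P,\widetilde P$ of degree at most three. Then $P^2-\widetilde P$ has degree at most six and eight zeros, so it vanishes and $\deg P\le1$. Thus $\bar\ell-P(\ell)$ is a nonzero affine function vanishing on $X$, a contradiction. □

## 4. The discrete Bramble–Hilbert lemma

### 4.1. Uniform stability on polynomials

All elements of $\omega$ have diameter and inradius comparable to $h$, because $\omega$ is connected through sides and has at most $n$ elements.

**Lemma 4.1** (jumps of interpolated polynomials)**.** *In each of the situations* (a)–(c),
$$
h^{m+1+d/p}|D^{m+1}q|\lesssim J(q)\qquad\text{for all }q\in\mathbb P_{m+1}.
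$$

*Proof.* Scale to $h=1$ and put a vertex at the origin. Both sides are unchanged by adding a member of $\mathbb P_m$ to $q$. If the estimate fails, there is a sequence of patches and of forms $q_\nu$ of degree $m+1$ with $|D^{m+1}q_\nu|=1$ and $J(q_\nu)\to0$.

Along a subsequence the combinatorial type is fixed, all vertices of $\omega_0$ converge, and $q_\nu\to q\ne0$. The limit simplices are nondegenerate and form a chain. Let $X$ be its vertex set; distinct vertices may have the same limit.

The polynomial $\Pi_Tq$ interpolating $q$ on a simplex $T$ depends continuously on $q$ and on the vertices. Hence, across each limit side in $\mathcal F$, the two interpolants have equal derivatives of orders $1,\dots,m$. They also agree at a common vertex, so they coincide. Thus $\Pi_Tq$ is one polynomial for the whole chain, and $q-\Pi_Tq\ne0$ vanishes at all its nodes. Theorem 2.2 gives $s(X)>m$. We exclude this in each situation.

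(a) Let $\lambda_i$ be the barycentric coordinates of $T$, and let $b_i$ be the outer vertex of the neighbor $T_i$ across $\{\lambda_i=0\}$. In the limit we still have $\lambda_i(b_i)=-|T_i|/|T|<0$. The $b_i$ lie outside $T$, and they cannot all coincide because $\sum_i\lambda_i=1$. So $\#X\ge5$. Two parallel lines containing the vertices of $T$ must be $\{\lambda_i=0\}$ and $\{\lambda_i=1\}$ for some $i$, and these miss $b_i$. Corollary 3.3 gives $s(X)\le2$.

(b) Let $K_j$ be the convex hull of $\mathcal N^j(T)$. The star of an interior vertex contains a ball about that vertex whose radius is the smallest height of its elements. Hence, for a ball $B$ of fixed radius centered at the origin,
$$
K_j+B\subset K_{j+1},\qquad0\le j<L_d.
$$
These inclusions pass to the limit. For $d=3$, Proposition 3.4 gives $s(X)\le3$. For $d\ne3$, let $\pi$ be a linear surjection onto $\mathbb R^k$. Each polytope $\pi K_j$ has at least $k+1$ vertices and lies in the interior of the next one. Therefore
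$$
\#\pi X\ge(L_d+1)(k+1)>\frac{2^d}{d+1}(k+1)\ge2^k,
$$
and Proposition 3.2 gives $s(X)\le d$.

(c) The same ball shows that the central vertex remains interior to the convex hull of $X$. So $X$ is not contained in two parallel hyperplanes, and Proposition 3.1 gives $s(X)\le d(d+1)/2$. □

### 4.2. The two-sided estimate

**Theorem 4.2** (discrete Bramble–Hilbert lemma)**.** *In the setting of Section 1, assume* (a), (b) *or* (c), *and let $1\le p\le\infty$. Then every $v\in W^{m+1,p}(\omega)$ satisfies*
$$
\|v-\Pi v\|_{L^p(\omega)}+R(v)\;\simeq\;h^{m+1}|v|_{W^{m+1,p}(\omega)}\;\simeq\;J(v)+R(v).
$$
*For every element $K$ of $\omega$,*
$$
\sum_{j=0}^{m+1}h^j|v-\Pi v|_{W^{j,p}(K)}+h^{1/p}\|v-\Pi v\|_{L^p(\partial K)}\lesssim J(v)+R(v).\tag{4.1}
$$
*If $v\in W^{m+2,p}(\omega)$, then $R(v)\lesssim h^{m+2}|v|_{W^{m+2,p}(\omega)}$. The constants depend only on $d,m,p,\sigma,n$.*

*Proof.* Since $m\ge d$, the condition $(m+1)p>d$ holds. Write $M(v)=h^{m+1}|v|_{W^{m+1,p}(\omega)}$. The standard interpolation and trace estimates [3] bound the left side of (4.1) by a multiple of $M(v)$. They also give $J(v)\lesssim M(v)$, because $[\![D^j\Pi v]\!]=[\![D^j(\Pi v-v)]\!]$ for $j\le m$. Clearly $R(v)\le M(v)$.

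Let $N(v)$ denote either $J(v)$ or $\|v-\Pi v\|_{L^p(\omega)}$. Then $M(q)\lesssim N(q)$ on $\mathbb P_{m+1}$. This is Lemma 4.1 in the first case, and an inverse estimate for $q-\Pi q$ in the second. Choose $q$ with $M(v-q)=R(v)$. Then
$$
M(v)\le R(v)+M(q)\lesssim R(v)+N(v)+N(v-q)\lesssim N(v)+R(v).\tag{4.2}
$$
This proves the equivalences and (4.1).

The last assertion is Poincaré's inequality for $D^{m+1}v$ on $\omega$. Its constant is $\lesssim h$: apply it on each element, and compare the mean values on adjacent elements by the trace inequality. □

Situation (a), with $p=2$, $\omega=\mathcal N(T)$ and $\mathcal F$ the three sides of $T$, proves (1.1) for every $m\ge2$ and every triangle with three neighbors.

The nodal values also determine the error function itself, up to the remainder.

**Corollary 4.3** (least-squares recovery)**.** *Under the assumptions of Theorem 4.2, let $v$ also be continuous on $\overline\omega$. The least-squares fit $\mathcal Pv\in\mathbb P_{m+1}$ to the values of $v$ at the nodes of $\omega_0$ is unique, and*
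$$
\|(v-\Pi v)-(\mathcal Pv-\Pi v)\|_{L^p(\omega)}\lesssim R(v).
$$

*Proof.* Let $q\in\mathbb P_{m+1}$, and let $\|q\|_*$ be its largest modulus at these nodes. Inverse estimates give $J(q)\lesssim h^{d/p}\|q\|_*$. By Lemma 4.1, $h^{m+1}|D^{m+1}q|\lesssim\|q\|_*$. Writing $q=\Pi q+(q-\Pi q)$ on one element of $\omega_0$ and using equivalence of norms, we get
$$
\|q\|_{L^p(\omega)}\lesssim h^{d/p}\|q\|_*.
$$
So the fit is unique, reproduces $\mathbb P_{m+1}$, and satisfies $\|\mathcal Pu\|_{L^p(\omega)}\lesssim h^{d/p}\|u\|_{L^\infty(\omega)}$. Repeated use of Poincaré's inequality on $\omega$, and the Sobolev embedding on each element, give $q\in\mathbb P_{m+1}$ with $h^{d/p}\|v-q\|_{L^\infty(\omega)}\lesssim R(v)$. Now use $v-\mathcal Pv=(v-q)-\mathcal P(v-q)$. □

### 4.3. Arbitrary degree

Let $X$ be the vertex set of an arbitrary patch $\omega_0$. Let $\kappa\in(0,\infty]$ be the least constant such that
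$$
h^2|D^2u|\le\kappa\max_X|u|\qquad\text{for all }u\in\mathbb P_2,
$$
where $|D^2u|$ is the spectral norm. It is finite exactly when $X$ lies on no quadric. Testing with $u=|y-a|^2$, $a\in X$, gives $\kappa\gtrsim1$.

**Theorem 4.4** (jumps of highest order)**.** *Let $m\ge1$, $(m+1)p>d$ and $\kappa<\infty$. Then*
$$
h^{m+1}|v|_{W^{m+1,p}(\omega)}\lesssim\kappa\,\big(J_m(v)+R(v)\big)\qquad\text{for all }v\in W^{m+1,p}(\omega).\tag{4.3}
$$
*For $m=1$ the best constant in this estimate is comparable to $\kappa$, and there is none if $\kappa=\infty$. If $\overline{\omega_0}$ contains a ball of radius $h$, then $\kappa\le4(d+1)$.*

*Proof.* Let $\Pi^1$ be the linear interpolant. We first show that on every element $T$,
$$
\partial_\xi^m\Pi_Tq=\partial_\xi\Pi_T^1\big(\partial_\xi^{m-1}q\big)\qquad\text{for }q\in\mathbb P_{m+1},\ \xi\in\mathbb R^d.\tag{4.4}
$$
Let $a_i$ and $\lambda_i$ be the vertices and barycentric coordinates of $T$, and put $c_i=\partial_\xi\lambda_i$. Then $\sum_ic_i=0$ and $\sum_ic_ia_i=\xi$. The operator $\delta f(y):=m\sum_ic_if(y+a_i/m)$ expands as
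$$
\delta=\partial_\xi+\frac1{2m}\Sigma+\text{terms of order at least three},\qquad\Sigma:=\sum_ic_i(a_i\cdot\nabla)^2.
$$
The number $\delta^mq(0)$ involves only nodal values, so it equals $\delta^m\Pi_Tq(0)=\partial_\xi^m\Pi_Tq$. With $u=\partial_\xi^{m-1}q\in\mathbb P_2$, the expansion shows that it also equals
$$
\partial_\xi u(0)+\tfrac12\Sigma u=\sum_ic_iu(a_i)=\partial_\xi\Pi_T^1u.
$$
This proves (4.4).

For $F\in\mathcal F$ with unit normal $\nu$, put $\psi_F(\xi)=[\![\partial_\nu\Pi^1\partial_\xi^{m-1}q]\!]_F$, a form of degree $m-1$ in $\xi$. By (4.4),
$$
(\xi\cdot\nu)\,\psi_F(\xi)=[\![\partial_\xi^m\Pi q]\!]_F.
$$
Multiplication by $\xi\cdot\nu$ is injective on forms, and by rotation invariance it is bounded below independently of $\nu$. So $|\psi_F(\xi)|\lesssim|[\![D^m\Pi q]\!]_F|$ for $|\xi|=1$.

Let $\phi$ be the affine interpolant of $u$ on one element of $\omega_0$. Summing the differences of affine interpolants along paths through $\mathcal F$ gives $\max_X|u-\phi|\lesssim h\max_F|\psi_F(\xi)|$. Apply the definition of $\kappa$ to $u-\phi$ and vary $\xi$. This yields
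$$
h|D^{m+1}q|\lesssim\kappa\max_{F\in\mathcal F}|[\![D^m\Pi q]\!]_F|,
$$
which is (4.3) for $q$. The argument (4.2) extends it to $v$.

For $m=1$ and $q\in\mathbb P_2$ we have $R(q)=0$ and $J_1(q)\lesssim h^{d/p}\max_X|q|$. So any admissible constant is $\gtrsim\kappa$.

Finally, let $u\in\mathbb P_2$. On each element,
$$
|u-\Pi^1u|\le\tfrac14|D^2u|\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2\le\frac d{4(d+1)}h^2|D^2u|.
$$
A second difference along a suitable diameter of the ball gives
$$
h^2|D^2u|\le4\|u\|_{L^\infty(\omega_0)}\le4\max_X|u|+\frac d{d+1}h^2|D^2u|.
$$
Hence $\kappa\le4(d+1)$. □

## 5. Sharpness of the thresholds

Suppose $v\in\mathbb P_{m+1}\setminus\{0\}$ vanishes at all nodes of $\omega_0$. Then $\Pi v=0$ on $\omega_0$, so $J(v)=R(v)=0$ and $D^{m+2}v=0$, while $v-\Pi v\ne0$. Such a polynomial rules out both (1.1) and (1.2), whatever the constants.

**Theorem 5.1** (counterexamples)**.** *Such a polynomial exists in each of the following cases.*

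1. *$1\le m<d$ and $\omega_0=\mathcal N^L(T)$, for any prescribed $L$. Here $T$ is an element of a suitable bisection mesh, $\omega_0$ stays away from $\partial\Omega$, and $\sigma$ depends only on $d$.*
2. *$1\le m<d(d+1)/2$, and $\omega_0$ is the star obtained by splitting a simplex at its barycenter.*
3. *$d\ge3$, $m\ge1$, and $\omega_0$ consists of an element of the uniform Kuhn mesh and its $d+1$ side neighbors.*

*Proof.* (1) Start with the $2^d$ simplices $\operatorname{conv}(0,\pm e_1,\dots,\pm e_d)$. For $i=1,\dots,d$ in turn, bisect every element containing the origin at the midpoint of its edge on the $i$th axis. Every element containing one of these edges is bisected, so the mesh stays conforming. After one cycle, the elements at the origin are the initial ones scaled by $1/2$. Repeating the cycle $k$ times therefore produces only a fixed finite set of shapes. For $d=2$ this is newest vertex bisection toward the origin.

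On an element not containing the origin, $|y|_1$ varies by a factor of at most two. So if $0\in T$, then $\mathcal N^L(T)$ lies in $\{|y|_1\le2^{L-k}\}$, which is interior for $k>L$. All vertices lie on the coordinate axes, and hence every node has at most $m$ nonzero coordinates. The polynomial
$$
v=y_1y_2\cdots y_{m+1}
$$
vanishes at every node of the mesh.

(2) Put $D=d(d+1)/2$, and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of the simplex before splitting. At a node of degree $D-1$ we have $\lambda_i-\lambda_j=(k_i-k_j)/(D-1)$, with integers $k_i\ge0$ and $\sum_ik_i\le D-1$. Any $d+1$ distinct nonnegative integers have sum at least $D$, so two of the $k_i$ agree. Thus
$$
\prod_{i<j}(\lambda_i-\lambda_j)\in\mathbb P_D
$$
vanishes at all these nodes. Theorem 2.2 gives $s(X)\ge D$, and then supplies the required polynomial for every $m<D$.

(3) Let $T=\{1\ge y_1\ge\dots\ge y_d\ge0\}$. Two of its vertices have $y_2=0$, and the other $d-1\ge2$ have $y_2=1$. Each side therefore has vertices on both levels. Since every element lies in a unit lattice cube, all vertices of the side neighbors also have $y_2\in\{0,1\}$. Take
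$$
v=\prod_{k=0}^m(my_2-k).\qquad\square
$$

In particular, case (1) with $d=2$ and $v=y_1y_2$ disproves (1.1) for $m=1$, however the neighborhood $\mathcal N(T)$ is chosen.

## 6. Conclusions and open questions

- On shape-regular meshes, jumps control the interpolation error up to the remainder $R$ exactly for $m\ge d$ when finitely many complete layers are allowed. The exact condition is $m\ge d(d+1)/2$ for interior vertex stars, and $d=2$, $m\ge2$ for the sides of one interior element.
- On an individual patch, unisolvence depends only on the vertices and is monotone in the degree. Corollary 3.3 settles it for every planar patch. In situations (a)–(c), least-squares recovery of degree $m+1$ is uniformly stable.
- We do not claim that $L_d$ is optimal for $d\ge4$, and we do not know whether one layer suffices for all $m\ge d$ in those dimensions. The constants in Theorem 4.2 come from compactness and are not explicit.
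- Like (1.1), our estimates concern the interpolant. They do not justify replacing it by a Galerkin approximation, which is done heuristically in [11].
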